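\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\BI}{\mathsf{BI}}
\newcommand{\RmbC}{\mathrm{RmbC}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\pt}{\operatorname{pt}}

\title{Self-extensional logics of formal inconsistency: Explosion beyond pairs, and an involutive negation with one De Morgan law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The self-extensional paraconsistent logic $\RmbC$ can be strengthened by any of the $16384$ subsets of fourteen principal axioms on negation and consistency. Coniglio and Mallea determined which pairs of these axioms destroy paraconsistency. We ask what happens for arbitrary subsets, and settle every case but one.

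We exhibit ten maximal paraconsistent sets of principal axioms. Every set not contained in one of them is explosive, with the possible exception of a single set of four axioms, which remains undecided. Thousands of explosive sets contain no explosive pair, and a minimal explosive set can have five members. We also determine, with no exception, which sets have a finite paraconsistent model.

One of the ten sets requires a new kind of model. On a countable Boolean algebra we construct a paraconsistent negation satisfying excluded middle, both laws of double negation, and the De Morgan law $\neg(a\wedge b)\leq\neg a\vee\neg b$. Given excluded middle and double negation, each of the other three De Morgan laws forces Boolean negation.
\end{abstract}

\section{Introduction}

A paraconsistent logic allows contradictions without triviality. The Logics of Formal Inconsistency (LFIs) \cite{CM,CC} add an operator $\circ$ marking the formulas for which contradictions do trivialize. Most of these logics lack the replacement property. Carnielli, Coniglio and Fuenmayor \cite{CCF} showed that it can be imposed on the basic LFI without loss of paraconsistency. The result is the logic $\RmbC$, whose models are the Boolean algebras with LFI operators (BALFIs).

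Replacement leaves little room for further laws. B\'eziau \cite{Beziau} proved that a paraconsistent negation with replacement cannot satisfy both double negation and $\neg(\alpha\wedge\neg\alpha)$. Carnielli and Marcos \cite[Theorem~3.51]{CM} gave obstructions for extensions of the logic $\mathrm{Ci}$, one of which concerns the De Morgan law
\[
(dm)\qquad \neg(\alpha\wedge\beta)\to(\neg\alpha\vee\neg\beta);
\]
see also \cite[Section~4]{CCF}. On the positive side, Coniglio, Figallo and Testa \cite{CFT} found an infinite paraconsistent BALFI with an involutive negation. Recently, Coniglio and Mallea \cite{CoMa} considered fourteen principal axioms and classified all their pairs. Six pairs are explosive, and one further pair has only infinite paraconsistent models. They also found a paraconsistent system $\mathrm{RC}_1^{i2}$ with seven of the axioms.

This suggests a question: \emph{how many of the fourteen axioms can be had together, and is their failure to coexist always explained by a pair?} A few explosive triples can be read off from the results just cited, but to our knowledge the general question has not been considered. Finite model search cannot settle it, since in the presence of an involutive negation every finite model is explosive. Our answer has three parts.

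First, we find new causes of explosion. Four of them concern an involutive negation, and so could not be detected by comparing finite models. They yield minimal explosive sets with four and five members.

Second, we show that a paraconsistent involutive negation on a Boolean algebra can satisfy excluded middle together with $(dm)$ (Theorem~\ref{thm:dm}). Consequently, the logic $\mathrm{RCbr}$ of \cite{CFT} remains paraconsistent when consistency is required to propagate through conjunction. The model of \cite{CFT} validates $\mathrm{Ci}$ and therefore cannot serve this purpose. Ours is built step by step on the arcs of a circle.

Third, we show that the obstructions and the models match, except at one set. There are ten maximal paraconsistent sets $M_1,\dots,M_{10}$ such that any set of principal axioms other than
\[
Q=\{d2,ce,cf,ca_\vee\}
\]
is paraconsistent exactly when it is contained in some $M_i$ (Theorem~\ref{thm:main}). We have not been able to decide whether $Q$ is paraconsistent, and no result below depends on the answer. The classification of the sets with a finite paraconsistent model is complete (Theorem~\ref{thm:finite}). None of the proofs uses a computer.

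Section~\ref{sec:prelim} fixes the notation and states the results we borrow. Section~\ref{sec:explosive} proves the explosion theorems. Section~\ref{sec:witnesses} gives models for nine of the ten sets, and Section~\ref{sec:dm} constructs the remaining one. Section~\ref{sec:class} derives the classification, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{The logic $\RmbC$ and its algebraic semantics}

The logic $\RmbC$ has the connectives $\wedge,\vee,\to,\neg,\circ$. It extends classical positive logic by the schemas $\alpha\vee\neg\alpha$ and ${\circ}\alpha\to(\alpha\to(\neg\alpha\to\beta))$, and by two rules: if $\alpha\leftrightarrow\beta$ is a theorem, so are $\neg\alpha\leftrightarrow\neg\beta$ and ${\circ}\alpha\leftrightarrow{\circ}\beta$. Consequence is local, that is, $\Gamma\vdash\varphi$ means that $\varphi$ is a theorem or is provably implied by a finite conjunction of members of $\Gamma$.

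\begin{definition}[\cite{CCF}]
A \emph{BALFI} is a Boolean algebra with unary operations $\neg$ and $\circ$ such that $x\vee\neg x=1$ and $x\wedge\neg x\wedge{\circ}x=0$ for all $x$. It is \emph{paraconsistent} if $x\wedge\neg x\neq0$ for some $x$.
\end{definition}

We write ${\sim}x$ for the Boolean complement and $x-y$ for $x\wedge{\sim}y$. Following the modal reading of paraconsistent negation (see \cite{Marcos,CCF}), we put
\[
\Box x:={\sim}\neg x,\qquad \blacksquare x:=x\wedge{\circ}x .
\]
The two BALFI equations say that $\blacksquare x\leq\Box x\leq x$. Moreover, $x\wedge\neg x=x-\Box x$. Thus a BALFI is paraconsistent if and only if $\Box$ is not the identity.

\subsection{The principal axioms}

The fourteen \emph{principal axioms} of \cite{CoMa}, which come from \cite{CC,Avron}, have the following algebraic forms, where $\#\in\{\wedge,\vee,\to\}$:
\[
\begin{array}{ll@{\qquad\quad}ll}
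(ciw)&{\circ}x={\sim}x\vee\Box x & (cl)&\neg(x\wedge\neg x)\leq{\circ}x\\
(d1)&{\sim}x\leq{\circ}x & (ce)&x\leq\neg\neg x\\
(d2)&\Box x\leq{\circ}x & (cf)&\neg\neg x\leq x\\
(ci)&\neg{\circ}x\leq x\wedge\neg x & (a_\circ)&{\circ}{\circ}x=1\\
(i1)&\neg{\circ}x\leq x & (a_\neg)&{\circ}x\leq{\circ}\neg x\\
(i2)&\neg{\circ}x\leq\neg x & (ca_\#)&{\circ}x\wedge{\circ}y\leq{\circ}(x\,\#\,y).
\end{array}
\]
By taking complements, $(i1)$ can be written ${\sim}x\leq\Box{\circ}x$, $(i2)$ can be written $\Box x\leq\Box{\circ}x$, and $(cf)$ can be written ${\sim}x\leq\Box\neg x$. Axiom $(d2)$ says that $\blacksquare=\Box$.

For a set $Ax$ of principal axioms, the extension $\RmbC(Ax)$ is sound and complete for the class $\BI(Ax)$ of BALFIs satisfying $Ax$ (\cite{CCF}; \cite[Theorem~2.9]{CoMa}). Hence $\RmbC(Ax)$ is paraconsistent if and only if $\BI(Ax)$ has a paraconsistent member. In that case we call $Ax$ \emph{paraconsistent}, and otherwise \emph{explosive}.

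We use the following known facts, all of which can be found in \cite[Sections~3.1 and~3.2]{CoMa}.

\begin{theorem}[\cite{Avron,CC,CCF,CoMa}]\label{thm:known}
\leavevmode
\begin{enumerate}
\item[(a)] In every BALFI, $(ciw)$ is equivalent to $(d1)$ plus $(d2)$, and $(ci)$ is equivalent to $(i1)$ plus $(i2)$. Also $(i1)$ implies $(d1)$, $(i2)$ implies $(d2)$, $(cl)$ implies $(ciw)$, $(cl)$ plus $(cf)$ implies $(ci)$, and $(ca_\to)$ implies $(ca_\vee)$.
\item[(b)] The sets $\{d1,ca_\to\}$ and $\{cl,ca_\vee\}$ are explosive.
\item[(c)] No finite paraconsistent BALFI satisfies both $(ce)$ and $(cf)$.
\end{enumerate}
\end{theorem}

\subsection{Ten sets of axioms}

Put $W:=\{ciw,d1,d2\}$ and $I:=W\cup\{ci,i1,i2,a_\circ\}$. The sets that will occur in the classification are:
\[
\begin{array}{l@{\qquad}l}
M_1=I\cup\{cl,ce,cf,a_\neg\} & M_6=W\cup\{ce,cf,a_\neg,ca_\wedge\}\\[1mm]
M_2=I\cup\{cl,ce,ca_\wedge\} & M_7=\{d1,i1,a_\circ,ce,cf,ca_\wedge,ca_\vee\}\\[1mm]
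M_3=I\cup\{ca_\wedge,ca_\vee\} & M_8=\{d2,i2,a_\circ,a_\neg,cf,ca_\wedge,ca_\vee,ca_\to\}\\[1mm]
M_4=W\cup\{i2,cf,a_\neg,ca_\wedge,ca_\vee\} & M_9=\{d2,i2,a_\circ,a_\neg,ce,ca_\wedge,ca_\vee,ca_\to\}\\[1mm]
M_5=W\cup\{i2,ce,ca_\wedge,ca_\vee\} & M_{10}=\{a_\circ,a_\neg,ce,cf,ca_\wedge,ca_\vee,ca_\to\}.
\end{array}
\]
These ten sets and $Q$ are pairwise incomparable. The set $M_1$ axiomatizes the logic $\mathrm{RCie}$ of \cite{CFT}, and $M_8$ axiomatizes $\mathrm{RC}_1^{i2}$.

\section{Explosive combinations beyond pairs}\label{sec:explosive}

\subsection{Interactions among the axioms}

Two lemmas prepare the explosion theorems.

\begin{lemma}\label{lem:prop}
Axiom $(ca_\#)$ implies $\blacksquare x\wedge\blacksquare y\leq\blacksquare(x\,\#\,y)$. Axioms $(d1)$ and $(ca_\vee)$ together imply that $\blacksquare$ is monotone.
\end{lemma}

\begin{proof}
The first claim holds because $x\wedge y\leq x\,\#\,y$. For the second, let $x\leq y$. By $(d1)$, $x\leq{\sim}(y-x)\leq{\circ}(y-x)$. Hence $\blacksquare x\leq{\circ}x\wedge{\circ}(y-x)\leq{\circ}y$ by $(ca_\vee)$, and so $\blacksquare x\leq\blacksquare y$.
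\end{proof}

\begin{lemma}\label{lem:impl}
The following implications hold in every BALFI.
\begin{enumerate}
\item[(i)] Given $(a_\circ)$, axiom $(d1)$ implies $(i1)$, and $(d2)$ implies $(i2)$.
\item[(ii)] $(d1)$ and $(a_\neg)$ imply ${\sim}x\leq\blacksquare\neg x$, and hence $(cf)$.
\item[(iii)] $(ciw)$ and $(cf)$ imply $(a_\neg)$.
\item[(iv)] $(d1)$ and $(a_\neg)$, together with either $(ce)$ or $(ca_\vee)$, imply $(d2)$.
\item[(v)] $(d2)$, $(a_\neg)$, $(ce)$ and $(cf)$ imply $(d1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By $(a_\circ)$, ${\circ}x=\blacksquare{\circ}x\leq\Box{\circ}x$.

(ii) We have ${\sim}x\leq\neg x$ and ${\sim}x\leq{\circ}x\leq{\circ}\neg x$. Thus ${\sim}x\leq\blacksquare\neg x\leq\Box\neg x$.

(iii) ${\circ}\neg x=\Box x\vee\Box\neg x\geq\Box x\vee{\sim}x={\circ}x$.

(iv) By (ii), $\Box x\leq\blacksquare\neg\neg x$ and $\neg\neg x\leq x$. Under $(ce)$ the second inequality is an equality. Under $(ca_\vee)$ the operator $\blacksquare$ is monotone. In both cases $\Box x\leq\blacksquare x$.

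(v) ${\sim}x=\Box\neg x\leq{\circ}\neg x\leq{\circ}\neg\neg x={\circ}x$.
\end{proof}

\subsection{Explosive sets containing $(d1)$}

The computation \eqref{eq:fitch} below is the one behind the Church--Fitch knowability paradox \cite{Fitch}, with $\Box$ in the role of knowledge.

\begin{theorem}\label{thm:exp1}
The following sets are explosive:
\begin{enumerate}
\item[(1)] $\{i1,a_\neg,ca_\wedge\}$;
\item[(2)] $\{i1,a_\neg,ca_\vee\}$;
\item[(3)] $\{ciw,ce,ca_\vee,i1\}$ and $\{ciw,ce,ca_\vee,cf\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix $x$ and let $s:=\neg{\circ}x$. By $(i1)$, ${\sim}x\leq{\sim}s$. Lemma~\ref{lem:impl}(ii), applied to $x$ and to $s$, and Lemma~\ref{lem:prop} give
\[
{\sim}x\leq\blacksquare\neg x\wedge\blacksquare\neg s\leq\blacksquare(\neg x\wedge\neg s)\leq\neg x\wedge\neg s.
\]
On the other hand, $(cf)$ holds, so $\neg s\leq{\circ}x$ and $\neg x\wedge\neg s\leq\neg x\wedge{\circ}x\leq{\sim}x$. Hence $\neg x\wedge\neg s={\sim}x$, and the display yields ${\sim}x\leq\Box{\sim}x$. As $x$ is arbitrary, $\Box$ is the identity.

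In (2) and (3), axioms $(ciw)$ and $(ca_\vee)$ hold; for (2) this follows from Lemma~\ref{lem:impl}(iv). So $\Box=\blacksquare$ is monotone. For $t:=x-\Box x$ we obtain
\begin{equation}\label{eq:fitch}
\Box t\leq\Box x\wedge t=0,\qquad\text{that is,}\qquad\neg t=1 .
\end{equation}
It remains to show that $t=0$.

(2) By \eqref{eq:fitch} and $(ciw)$, ${\circ}t={\sim}t$. So $(i1)$ gives $\neg{\sim}t\leq t$, and therefore $\neg{\sim}t=t$. By $(cf)$, $1=\neg t=\neg\neg{\sim}t\leq{\sim}t$.

(3) By $(ce)$, $t\leq\neg\neg t=\neg1$. Under $(cf)$, $\neg1=\neg\neg0=0$. Under $(i1)$, ${\circ}0=1$ and $\neg1=\neg{\circ}0=0$.
\end{proof}

\subsection{Explosive sets with an involutive negation}

For an involutive negation it is convenient to work with the dual operation
\[
x^*:={\sim}\neg{\sim}x=\Box{\sim}x .
\]

\begin{lemma}\label{lem:star}
In every member of $\BI(d2,ce,cf)$, the operator $\Box$ is injective, $x\wedge x^*=0$, $x^{**}=x$ and $1^*=0$. Moreover, the axioms $(ca_\wedge)$, $(ca_\vee)$ and $(ca_\to)$ imply, respectively,
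\begin{align}
x^*\wedge y^*&\leq(x\vee y)^*,\tag{J}\\
x^*\wedge y^*&\leq(x\wedge y)^*,\tag{M}\\
x^*\wedge y^*&\leq(x-y)^*.\tag{D}
\end{align}
\end{lemma}

\begin{proof}
The first claims follow from $\Box x\leq x$ and $\neg\neg x=x$. For the others, apply Lemma~\ref{lem:prop} to ${\sim}y$ and ${\sim}x$, recalling that $\blacksquare=\Box$.
\end{proof}

\begin{theorem}\label{thm:exp2}
The following sets are explosive:
\begin{enumerate}
\item[(1)] $\{i2,ce,cf,ca_\wedge\}$;
\item[(2)] $\{d2,ce,cf,ca_\wedge,ca_\vee\}$;
\item[(3)] $\{d2,ce,cf,ca_\to\}$;
\item[(4)] $\{i2,ce,cf,ca_\vee\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:star} applies in all four cases.

(1) By $(i2)$ and Lemma~\ref{lem:prop}, $\Box x\leq\Box x\wedge\Box{\circ}x\leq\Box(x\wedge{\circ}x)=\Box\Box x$. Hence $\Box\Box x=\Box x$, and injectivity gives $\Box x=x$.

(2) We use only (J) and (M). Fix $z$ and put
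\[
r:=(z\vee z^*)^*,\qquad y:=z\vee r,\qquad q:=(y^*\vee r)^*.
\]
Then $r^*=z\vee z^*$, and in particular $r\wedge z=0$. By (J), $y^*\geq z^*\wedge r^*=z^*$ and $q\geq y\wedge r^*\geq z$. Also $q\wedge r=0$, because $r\leq q^*$. Thus $y\wedge q=z$, and (M) gives $z^*\geq y^*\wedge q^*=y^*$.

We have shown that $y^*=z^*$. So $y=z$, which forces $r=0$. Therefore $z\vee z^*=0^*=1$, that is, $z^*={\sim}z$.

(3) Since $(ca_\to)$ implies $(ca_\vee)$, law (M) holds. By the proof of (2), it suffices to derive (J). Let $w:=(x^*\wedge y^*)-(x\vee y)^*$ and $e:={\sim}w$. Then $x\vee y\leq e$ and $e^*\leq w\leq x^*\wedge y^*$. Since
\[
x\vee y=e-((e-x)-y),
\]
three applications of (D) give $e^*\leq(x\vee y)^*$. But $e^*\leq w$ is disjoint from $(x\vee y)^*$. So $e^*=0$, $e=1$ and $w=0$, which is (J).

(4) We first prove a restricted form of monotonicity:
\begin{equation}\label{eq:mono}
\Box a\leq b\leq a\quad\Longrightarrow\quad\Box b\leq\Box a .
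\end{equation}
Put $u:=\neg a$ and $f:={\sim}{\circ}u$. By $(d2)$, $u\wedge{\circ}u=\Box u={\sim}a$. By $(i2)$, ${\sim}a\leq\Box{\circ}u=f^*\leq{\circ}u$. As ${\sim}a\leq{\sim}b\leq u$, it follows that ${\sim}b\wedge f^*={\sim}a$. Now (M) gives $\Box b\wedge f\leq\Box a$. Since also $\Box b-\Box a\leq a\wedge u\leq f$, we conclude that $\Box b-\Box a=0$.

Next, take any $a$ and put $a_1:=\Box a$, $a_2:=\Box a_1$ and $t:=a-a_2$. Note that $a_1^*={\sim}a$ and $a_2^*={\sim}a_1$. We claim that
\begin{equation}\label{eq:half}
\Box(a-\Box\Box a)\wedge\Box a=0 .
\end{equation}
Let $s:=\Box t\wedge a_1$ and $b:=a-s$. Since $s\leq t$, we have $b\wedge{\sim}t=a_2$. So (M) gives $b^*\wedge\Box t\leq{\sim}a_1$, and hence $b^*\wedge s=0$. As $b^*\wedge b=0$ too, the element $e:={\sim}(b^*)$ satisfies $\Box e=b\leq a\leq e$. By \eqref{eq:mono}, $a_1\leq b$. Thus $s\leq a_1\leq a-s$, so $s=0$. This proves \eqref{eq:half}.

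Finally, apply \eqref{eq:half} to $a':={\sim}a_2$. Here $\Box a'={\sim}a_1$ and $\Box\Box a'={\sim}a$, so $a'-\Box\Box a'$ is the same element $t$. Hence $\Box t$ is disjoint from both $a_1$ and ${\sim}a_1$. So $\Box t=0=\Box 0$, and $t=0$. This means that $a=\Box\Box a\leq\Box a$.
\end{proof}

\begin{remark}
All six explosive pairs force ${\circ}x=1$ \cite[Proposition~3.18]{CoMa}. Larger explosive sets need not do so. The two-element algebra with $\neg={\sim}$ and ${\circ}x=x$ satisfies the four sets of Theorem~\ref{thm:exp2}.
\end{remark}

\section{Paraconsistent witnesses}\label{sec:witnesses}

\subsection{Algebras with at most four elements}

\begin{example}\label{ex:small}
On $\{0,1\}$, let $\neg0=\neg1=1$ and ${\circ}x={\sim}x$. This BALFI is paraconsistent, and it satisfies $M_5$ by inspection.

On the Boolean algebra $\{0,a,b,1\}$, consider the following three paraconsistent BALFIs:
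\[
\begin{array}{|c|cc|cc|cc|}
\hline
&\multicolumn{2}{c|}{M_3}&\multicolumn{2}{c|}{M_4}&\multicolumn{2}{c|}{M_8}\\
x&\neg x&{\circ}x&\neg x&{\circ}x&\neg x&{\circ}x\\
\hline
0&1&1&1&1&1&1\\
a&1&b&1&b&1&0\\
b&a&1&1&a&1&0\\
1&0&1&0&1&0&1\\
\hline
\end{array}
\]
The first and the third are the algebras $\mathbf B_2$ and $\mathbf B_4$ of \cite{CoMa}, and the third is shown in \cite[Section~3.3]{CoMa} to satisfy $\mathrm{RC}_1^{i2}$, hence $M_8$.

The first two satisfy $(ciw)$. They also satisfy $(ca_\wedge)$ and $(ca_\vee)$, because a meet or join of $x$ and $y$ always lies in $\{0,1,x,y\}$. The first satisfies $(a_\circ)$, and so $M_3$ by Lemma~\ref{lem:impl}(i). The second satisfies $(i2)$ and $(cf)$, and so $M_4$ by Lemma~\ref{lem:impl}(iii).
\end{example}

\subsection{A construction with two classical points}

Six of the ten sets will be realized either in Example~\ref{ex:small} or by varying the operator $\circ$ in a finite algebra; three more need an infinite algebra of the same shape. Let $Z$ be a set and let $u,v$ be two points outside it. Call $x\subseteq Z\cup\{u,v\}$ \emph{split} if it contains exactly one of $u$ and $v$.

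\begin{lemma}\label{lem:two}
Let $\neg$ be an operation on $\wp(Z\cup\{u,v\})$ such that ${\sim}x\subseteq\neg x$ and $x\cap\neg x\subseteq Z$ for all $x$, and $\neg x={\sim}x$ whenever $x$ is not split. Define
\begin{gather*}
{\circ_1}x:={\sim}(x\cap\neg x),\\
{\circ_2}x:=\begin{cases}1&\text{if }u,v\in x,\\ {\sim}(x\cap Z)&\text{otherwise,}\end{cases}\qquad
{\circ_3}x:=\begin{cases}\{u,v\}&\text{if $x$ is split,}\\ 1&\text{otherwise.}\end{cases}
\end{gather*}
Each choice gives a BALFI, and:
\begin{enumerate}
\item[(i)] $\circ_1$ satisfies $I\cup\{cl\}$;
\item[(ii)] $\circ_2$ satisfies $\{d1,i1,a_\circ,ca_\wedge,ca_\vee\}$;
\item[(iii)] $\circ_3$ satisfies $\{a_\circ,a_\neg,ca_\wedge,ca_\vee,ca_\to\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The BALFI equations are immediate. Every value of $\circ_i$ contains $u$ and $v$, and $\circ_i$ sends such sets to $1$. So $(a_\circ)$ holds in all three cases.

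(i) Axiom $(ciw)$ holds by definition, and the rest of $I$ follows by Lemma~\ref{lem:impl}(i). The set $x\cap\neg x$ is not split, which gives $(cl)$.

(ii) Axiom $(d1)$ is clear, and $(i1)$ follows. Let $\#\in\{\cap,\cup\}$ and $n\in Z\cap{\circ_2}x\cap{\circ_2}y$. If $n\notin x\,\#\,y$, then $n\in{\circ_2}(x\,\#\,y)$. Suppose that $n\in x\,\#\,y$. Each of $x,y$ that contains $n$ also contains $u$ and $v$. Hence $u,v\in x\,\#\,y$, and ${\circ_2}(x\,\#\,y)=1$.

(iii) The sets that are not split form a Boolean subalgebra, and $\neg x$ is split exactly when $x$ is.
\end{proof}

\begin{example}\label{ex:neg}
The following paraconsistent negations satisfy the hypotheses of Lemma~\ref{lem:two}. Each agrees with ${\sim}$ on the sets not mentioned.
\begin{itemize}
\item For $Z=\{s\}$, let $\neg_e$ exchange $\{u,s\}$ and $\{s,v\}$. It satisfies $(ce)$.
\item For $Z=\{s,t\}$, let $\neg_f\{u,s\}=\{v,s,t\}$ and $\neg_f\{v,t\}=\{u,s,t\}$. It satisfies $(cf)$.
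\item For $Z=\mathbb Z$, let $\neg_{ef}$ exchange $\{u\}\cup(-\infty,n]$ and $[n,\infty)\cup\{v\}$ for every $n$. It satisfies $(ce)$ and $(cf)$.
\end{itemize}
The last is the negation of \cite{CFT} with two endpoints added. Finite paraconsistent models of $\{ci,cf\}$ first appeared in \cite[Section~3]{CCF}.
\end{example}

\begin{proposition}\label{prop:models}
Combining these negations with the operators of Lemma~\ref{lem:two} gives paraconsistent models of the following sets:
\[
\begin{array}{|c|c|ccc|}
\hline
&\text{size}&\circ_1&\circ_2&\circ_3\\
\hline
\neg_e&8&M_2&M_7\setminus\{cf\}&M_9\\
\neg_f&16&M_1\setminus\{ce\}&M_7\setminus\{ce\}&\\
\neg_{ef}&\text{infinite}&M_1&M_7&M_{10}\\
\hline
\end{array}
\]
\end{proposition}

\begin{proof}
Only three points are not covered by Lemma~\ref{lem:two} and Example~\ref{ex:neg}.

For $M_1$ and $M_1\setminus\{ce\}$, axiom $(a_\neg)$ follows from Lemma~\ref{lem:impl}(iii).

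For $M_2$ we need $(ca_\wedge)$. Here ${\circ_1}x=1$ unless $x$ is one of the coatoms $\{u,s\}$ and $\{s,v\}$, and a coatom equal to $x\cap y$ must be $x$ or $y$.

For $M_9$ we need $(d2)$, from which $(i2)$ follows. If $x$ is split then $s\in\neg_ex$, so ${\circ_3}x\cup\neg_ex=1$.
\end{proof}

\section{An involutive negation with a De Morgan law}\label{sec:dm}

The only set still without a model is $M_6$. To obtain one, we construct an involution $*$, different from ${\sim}$, that satisfies $x\wedge x^*=0$ and (J).

The idea is to obtain ${\sim}(x^*)$ by enlarging a set $x$ of arcs. Each boundary point of $x$ is made responsible for part of the enlargement, and every smaller set with the same boundary point inherits that part. This guarantees (J). The difficulty is to prevent the inherited parts from covering the whole complement of some $x$, since $x^*=0$ is allowed only for $x=1$.

\subsection{Finite approximations}

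Let $B$ be the countable Boolean algebra of subsets of the circle $\mathbb R/\mathbb Z$ generated by the half-open arcs $[p,q)$ with rational endpoints. For $x\in B\setminus\{0,1\}$, the topological boundary $\bd x$ is finite and nonempty. A \emph{gap} of $x$ is a component of the complement of the closure $\overline x$. Gaps are open arcs, and each point of $\bd x$ is an endpoint of a gap. We write $x\ll y$ if $\overline x$ lies in the interior of $y$.

All arcs have positive length. Note that if an open arc $J$ is not contained in $y\in B$, then $J\setminus y$ contains an arc.

Let $D\subseteq B\setminus\{0,1\}$ be finite. A \emph{flag} over $D$ is a pair $(p,z)$ with $z\in D$ and $p\in\bd z$. Suppose that a set $\rho(p,z)\in B$ is assigned to each flag. For a set $A$ of flags, put
\[
\pt(A):=\{p:(p,z)\in A\},\qquad Z(A):=\bigcap_{(p,z)\in A}z,\qquad\rho(A):=\bigcup_{(p,z)\in A}\rho(p,z).
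\]
Call $A$ \emph{compatible} if it is nonempty and $p\in\overline{z'}$ for all $(p,z),(p',z')\in A$. An \emph{escape} for $A$ is an open arc $J$ that has an endpoint in $\pt(A)$, is disjoint from $Z(A)$, and is not contained in $\rho(A)$.

\begin{definition}
An \emph{approximation} consists of $D$ and $\rho$ as above and an involution $*$ of $D$, subject to the following conditions, where $z^+:={\sim}(z^*)$.
\begin{enumerate}
\item[(A1)] For all $z\in D$, we have $z\ll z^+$ and $z^+=z\cup\bigcup_{p\in\bd z}\rho(p,z)$.
\item[(A2)] If $y,z\in D$, $y\subsetneq z$ and $p\in\bd y\cap\bd z$, then $\rho(p,z)\ll y^+$.
\item[(A3)] Every compatible set of flags over $D$ has an escape.
\end{enumerate}
\end{definition}

\begin{lemma}[Extension]\label{lem:ext}
For every approximation and every $x\in B\setminus(D\cup\{0,1\})$, there is an approximation extending it whose domain contains $x$.
\end{lemma}

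\begin{proof}
We first define $\rho$ on the flags of $x$, which determines $x^*$, and then on the flags of $x^*$.

\medskip\noindent
\emph{Step 1: the flags of $x$.} For $p\in\bd x$, let $A_p$ be the set of flags $(p,z)$ over $D$ with $x\subseteq z$, and let $K_p:=\{p\}\cup\overline{\rho(A_p)}$. For a rational $\varepsilon>0$, put
\[
\rho(p,x):=\bigcup_{k\in K_p}[k-\varepsilon,k+\varepsilon)\in B,\qquad x^+:=x\cup\bigcup_{p\in\bd x}\rho(p,x).
\]
Then $x\ll x^+$. We show that Facts 1--3 hold for all sufficiently small $\varepsilon$. Each involves only finitely many requirements.

\medskip\noindent
\textbf{Fact 1:} Condition (A2) holds on $D\cup\{x\}$.

If $x\subsetneq z$ and $p\in\bd x\cap\bd z$, then $\rho(p,z)\subseteq K_p$, so $\rho(p,z)\ll x^+$. Now let $y\in D$, $y\subsetneq x$ and $p\in\bd y\cap\bd x$. By (A1), $p$ is interior to $y^+$. By (A2), $\rho(p,z)\ll y^+$ for each $(p,z)\in A_p$. So the compact set $K_p$ lies in the interior of $y^+$, and $\rho(p,x)\ll y^+$ for small $\varepsilon$.

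\medskip\noindent
\textbf{Fact 2:} Every compatible set $A$ of flags over $D\cup\{x\}$ has an escape.

Obtain $A'$ from $A$ by replacing each flag $(p,x)$ with the members of $A_p$. Then $\pt(A')\subseteq\pt(A)$, and each set occurring in $A'$ contains a set occurring in $A$.

If $A'$ is nonempty, it is therefore compatible and $Z(A)\subseteq Z(A')$; let $J$ be an escape for $A'$. If $A'$ is empty, then $Z(A)=x$; let $J$ be a gap of $x$ with an endpoint in $\pt(A)$. In both cases $J$ is disjoint from $Z(A)$, and $J\setminus\rho(A')$ contains an arc. Every point of $\rho(A)$ is within distance $\varepsilon$ of $\overline{\rho(A')}\cup\bd x$. Hence $J\not\subseteq\rho(A)$ for small $\varepsilon$.

\medskip\noindent
\textbf{Fact 3:} $\bd x^+$ is disjoint from $\bd z$ for every $z\in D\cup\{x\}$.

The points of $\bd x$ are interior to $x^+$. So each point of $\bd x^+$ is a boundary point of some $\rho(p,x)$, and has the form $k\pm\varepsilon$ with $k\in\bd K_p$. There are finitely many such $k$, and they do not depend on $\varepsilon$. For small $\varepsilon$, the points $k\pm\varepsilon$ avoid any given finite set.

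\medskip
Fix such an $\varepsilon$. Fact 2, applied to the set of all flags of $x$, shows that $x^+\neq1$. Put $x^*:={\sim}(x^+)$ and $x^{**}:=x$. Then $x^*\notin\{0,1\}$, and $x^*\notin D\cup\{x\}$ by Fact 3. The new domain is $D\cup\{x,x^*\}$. By Facts 1 and 3, condition (A2) will hold on it however $\rho$ is defined on the flags of $x^*$.

\medskip\noindent
\emph{Step 2: the flags of $x^*$.} Let $t:=x^+\setminus x$. We have $x^*\ll{\sim}x=x^*\cup t$. So (A1) will hold for $x^*$ if the sets $\rho(q,x^*)$, for $q\in\bd x^*$, are pairwise disjoint members of $B$ with union $t$. To secure (A3), we reserve finitely many arcs inside $t$ for particular points $q$.
\begin{enumerate}
\item[(R1)] For each compatible set $A_0$ of flags over $D\cup\{x\}$ with $\pt(A_0)$ in the interior of $x^*$, fix an escape $J(A_0)$. Suppose that $J(A_0)\setminus\rho(A_0)\subseteq t$. Then the arc $J(A_0)$ meets the complement of $x^*$, and it meets $x^*$ near one of its endpoints. Being connected, it contains a point $q\in\bd x^*$. Reserve for this $q$ an arc inside $J(A_0)\setminus\rho(A_0)$.
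\item[(R2)] Fix a gap of $x^*$ that meets $x$, and an endpoint $q_0$ of that gap. Every gap of $x^*$ disjoint from $x$ is contained in $t$. Inside each of them, reserve an arc for $q_0$.
\end{enumerate}
Shrink the reserved arcs so that they are pairwise disjoint members of $B$. Put each into the set $\rho(q,x^*)$ for which it was reserved, and put the rest of $t$ into $\rho(q_0,x^*)$.

It remains to check (A3). By Fact 2, we need only consider a compatible set $A=A_0\cup A_1$, where $A_0$ consists of flags over $D\cup\{x\}$ and $A_1\neq\emptyset$ consists of flags of $x^*$. Note that $\rho(A_1)\subseteq t$.

\medskip\noindent
\emph{Case $A_0\neq\emptyset$.} By compatibility and Fact 3, $\pt(A_0)$ lies in the interior of $x^*$, and $\pt(A_1)\subseteq Z(A_0)$. The arc $J:=J(A_0)$ has an endpoint in $\pt(A)$ and is disjoint from $Z(A)$. If $J\setminus\rho(A_0)\not\subseteq t$, then $J$ is an escape for $A$. Otherwise, (R1) reserved an arc in $J\setminus\rho(A_0)$ for some $q\in J$. Since $J$ is disjoint from $Z(A_0)$, we have $q\notin\pt(A_1)$. The reserved arc is thus disjoint from $\rho(A)$, and $J$ is again an escape.

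\medskip\noindent
\emph{Case $A_0=\emptyset$.} Here $Z(A)=x^*$ and $\rho(A)\subseteq t$. If some gap of $x^*$ with an endpoint in $\pt(A)$ meets $x$, it is an escape. Otherwise $q_0\notin\pt(A)$. Then any gap with an endpoint in $\pt(A)$ contains an arc reserved for $q_0$ by (R2), and is an escape.
\end{proof}

\subsection{The model}

\begin{theorem}\label{thm:dm}
There is an operation $\neg$ on $B$ such that, for all $a,b\in B$,
\[
a\vee\neg a=1,\qquad\neg\neg a=a,\qquad\neg(a\wedge b)\leq\neg a\vee\neg b,
\]
and such that $a\wedge\neg a\neq0$ whenever $a\notin\{0,1\}$.
\end{theorem}

\begin{proof}
Start with the empty approximation, enumerate $B\setminus\{0,1\}$, and apply Lemma~\ref{lem:ext} to each element not yet in the domain. Take the union and put $0^*:=1$ and $1^*:=0$. This gives an involution $*$ of $B$, with $x\subseteq x^+:={\sim}(x^*)$ for all $x$.

We claim that $z^+\subseteq x^+\cup y^+$ whenever $z=x\cup y$. This is clear if $z\in\{x,y,1\}$. Otherwise $x$ and $y$ are proper subsets of $z$, and all three sets belong to the domain of some approximation. Each $p\in\bd z$ belongs to $\bd x$ or to $\bd y$. So (A2) gives $\rho(p,z)\subseteq x^+\cup y^+$, and the claim follows from (A1).

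Define $\neg a:=({\sim}a)^+$. Then ${\sim}a\subseteq\neg a$, and $\neg\neg a={\sim}(({\sim}a)^{**})=a$. The claim, applied to ${\sim}a$ and ${\sim}b$, is the De Morgan law. If $a\notin\{0,1\}$, then $\neg a$ contains a neighborhood of each point of $\bd a$ by (A1), and so it meets $a$.
\end{proof}

\begin{corollary}\label{cor:M6}
The set $M_6$ is paraconsistent.
\end{corollary}

\begin{proof}
In the algebra of Theorem~\ref{thm:dm}, put ${\circ}a:={\sim}(a\wedge\neg a)$. This gives a paraconsistent BALFI satisfying $(ciw)$, $(ce)$ and $(cf)$, and hence $(a_\neg)$ by Lemma~\ref{lem:impl}(iii). The De Morgan law gives
\[
(a\wedge b)\wedge\neg(a\wedge b)\leq(a\wedge\neg a)\vee(b\wedge\neg b).
\]
Taking complements, we obtain $(ca_\wedge)$.
\end{proof}

The next observation, in the spirit of \cite{Beziau} and \cite[Theorem~3.51]{CM}, shows that no other De Morgan law could have been chosen.

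\begin{proposition}\label{prop:other}
Let $\neg$ be an involution of a Boolean algebra with $a\vee\neg a=1$ for all $a$. If any one of the laws
\[
\neg a\vee\neg b\leq\neg(a\wedge b),\qquad\neg(a\vee b)\leq\neg a\wedge\neg b,\qquad\neg a\wedge\neg b\leq\neg(a\vee b)
\]
holds, then $\neg={\sim}$.
\end{proposition}

\begin{proof}
We have $\neg0=1$, hence $\neg1=0$. Let $t:=a\wedge\neg a$. Each of the first two laws makes $\Box$ monotone. Then \eqref{eq:fitch} gives $\neg t=1$, and so $t=\neg1=0$. The third law, with $b=\neg a$, gives $t\leq\neg1=0$.
\end{proof}

\section{The classification}\label{sec:class}

\subsection{Arbitrary models}

\begin{lemma}\label{lem:cases}
Let $T$ be the set of all principal axioms satisfied by a paraconsistent BALFI. Then $T\subseteq M_i$ for some $i$, or $T=Q$.
\end{lemma}

\begin{proof}
The set $T$ contains no explosive set, and it is closed under the implications in Theorem~\ref{thm:known}(a) and Lemma~\ref{lem:impl}. In particular:
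\begin{itemize}
\item if $d1\notin T$, then $T$ omits $ciw,ci,cl,i1$;
\item if $d2\notin T$, then $T$ omits $ciw,ci,cl,i2$;
\item if $d1\in T$, then $ca_\to\notin T$, and if moreover $i1\notin T$, then $T$ omits $ci$ and $a_\circ$.
\end{itemize}
If $T$ contains no axiom $ca_\#$, then $T\subseteq M_1$. Assume from now on that it contains one.

\medskip\noindent
\emph{Case 1: $d1,d2\notin T$.} Then $T\subseteq M_{10}$.

\medskip\noindent
\emph{Case 2: $d1\in T$ and $d2\notin T$.} If $a_\neg\notin T$, then $T\subseteq M_7$. Let $a_\neg\in T$. By Lemma~\ref{lem:impl}(iv), $T$ omits $ce$ and $ca_\vee$, so $ca_\wedge\in T$. By Theorem~\ref{thm:exp1}(1), $i1\notin T$. Hence $T\subseteq M_4$.

\medskip\noindent
\emph{Case 3: $d2\in T$ and $d1\notin T$.} If $ce\notin T$, then $T\subseteq M_8$. If $cf\notin T$, then $T\subseteq M_9$. Let $ce,cf\in T$. Then $a_\neg\notin T$ by Lemma~\ref{lem:impl}(v). By Theorem~\ref{thm:exp2}(2,3), $T$ omits $ca_\to$ and contains exactly one of $ca_\wedge$ and $ca_\vee$. By Theorem~\ref{thm:exp2}(1,4), it omits $i2$, and hence $a_\circ$. So either $T=\{d2,ce,cf,ca_\wedge\}\subseteq M_6$ or $T=Q$.

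\medskip\noindent
\emph{Case 4: $d1,d2\in T$.} Then $ciw\in T$. By Lemma~\ref{lem:impl}(ii,iii), $cf\in T$ if and only if $a_\neg\in T$.

Suppose first that $ca_\vee\in T$, so that $cl\notin T$. If $ce\in T$, then $T$ omits $i1$ and $cf$ by Theorem~\ref{thm:exp1}(3), and $T\subseteq M_5$. If $ce\notin T$, then by Theorem~\ref{thm:exp1}(2) either $a_\neg\notin T$ and $T\subseteq M_3$, or $i1\notin T$ and $T\subseteq M_4$.

Suppose now that $ca_\vee\notin T$, so that $ca_\wedge\in T$. If $cf\notin T$, then $T\subseteq M_2$. Let $cf\in T$. Then $i1\notin T$ by Theorem~\ref{thm:exp1}(1). Also $cl\notin T$, since $(cl)$ and $(cf)$ imply $(ci)$. By Theorem~\ref{thm:exp2}(1), either $ce\notin T$ and $T\subseteq M_4$, or $i2\notin T$ and $T\subseteq M_6$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $Ax$ be a set of principal axioms different from $Q=\{d2,ce,cf,ca_\vee\}$. Then $\RmbC(Ax)$ is paraconsistent if and only if $Ax\subseteq M_i$ for some $i\in\{1,\dots,10\}$. Each $M_i$ is maximal among the paraconsistent sets of principal axioms.
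\end{theorem}

\begin{proof}
Each $M_i$ is paraconsistent, by Example~\ref{ex:small}, Proposition~\ref{prop:models} and Corollary~\ref{cor:M6}. Conversely, by Lemma~\ref{lem:cases}, a paraconsistent set is contained in some $M_i$ or in $Q$. Every proper subset of $Q$ is contained in some $M_i$: removing $d2$, $ce$, $cf$ or $ca_\vee$ leaves a subset of $M_7$, $M_4$, $M_5$ or $M_1$, respectively. Maximality follows because the $M_i$ and $Q$ are pairwise incomparable.
\end{proof}

\begin{corollary}
Among the paraconsistent sets of principal axioms:
\begin{enumerate}
\item[(i)] the maximal ones containing $(ciw)$ are exactly $M_1,\dots,M_6$;
\item[(ii)] the maximal ones containing the axioms $\{ciw,ce,cf\}$ of $\mathrm{RCbr}$ are exactly $M_1$ and $M_6$;
\item[(iii)] the only maximal one containing the axioms of $\mathrm{RC}_1^{i2}$ is $M_8$, so adding to this logic any principal axiom that it does not already prove makes it explosive.
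\end{enumerate}
\end{corollary}

\begin{proof}
None of the sets in question is $Q$, so the claims can be read off from the list of the $M_i$.
\end{proof}

\begin{corollary}
There are minimal explosive sets with three, four and five members.
\end{corollary}

\begin{proof}
The sets $\{i1,a_\neg,ca_\wedge\}$, $\{i2,ce,cf,ca_\wedge\}$ and $\{d2,a_\circ,ce,cf,ca_\wedge\}$ are explosive, by Theorems~\ref{thm:exp1}(1) and~\ref{thm:exp2}(1) and Lemma~\ref{lem:impl}(i). Remove one member at a time, in the order displayed. The first set then falls into $M_4,M_2,M_1$; the second into $M_6,M_4,M_5,M_1$; and the third into $M_{10},M_6,M_8,M_9,M_1$.
\end{proof}

\begin{remark}
The subsets of the $M_i$ can be counted by their propagation axioms. There are $208$ containing $ca_\to$. Of the others, $2048$ contain neither $ca_\wedge$ nor $ca_\vee$, $614$ contain only $ca_\wedge$, $236$ contain only $ca_\vee$, and $236$ contain both. Apart from $Q$, there are thus $3342$ paraconsistent sets, including the empty one, and $13041$ explosive sets.

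By comparison, $2^8+\frac34\cdot2^{13}=6400$ sets contain none of the six explosive pairs of \cite{CoMa}, which are $\{cl,ca_\vee\}$ and the pairs of $ca_\to$ with $d1$, $i1$, $ciw$, $ci$ or $cl$. So, leaving $Q$ aside, $3057$ sets are explosive although all their pairs are paraconsistent.
\end{remark}

\subsection{Finite models}

\begin{theorem}\label{thm:finite}
For every set $Ax$ of principal axioms, the following are equivalent:
\begin{enumerate}
\item[(i)] $Ax$ has a finite paraconsistent model;
\item[(ii)] $Ax$ has a paraconsistent model with at most $16$ elements;
\item[(iii)] $Ax$ is contained in one of the nine sets
\[
M_1\setminus\{ce\},\quad M_2,\quad M_3,\quad M_4,\quad M_5,\quad M_7\setminus\{ce\},\quad M_7\setminus\{cf\},\quad M_8,\quad M_9 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Section~\ref{sec:witnesses} shows that (iii) implies (ii), and (ii) implies (i) trivially. Assume (i), and let $T\supseteq Ax$ be the set of principal axioms satisfied by a finite paraconsistent BALFI. By Theorem~\ref{thm:known}(c), $T$ omits $ce$ or $cf$. So $T\neq Q$, and $T\subseteq M_i$ for some $i$ by Lemma~\ref{lem:cases}.

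If $i=10$, then $T\subseteq M_8$ or $T\subseteq M_9$. The only other cases needing an argument are $i=1$ and $i=6$. If $ce\notin T$, then $T\subseteq M_1\setminus\{ce\}$ or $T\subseteq M_4$, respectively. If $T$ omits both $cf$ and $a_\neg$, then $T\subseteq M_2$. If $cf\notin T$ and $a_\neg\in T$, then $d1\notin T$ by Lemma~\ref{lem:impl}(ii), and $T\subseteq M_9$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Explosion in the principal extensions of $\RmbC$ is not governed by pairs of axioms. Outside the single set $Q$, it is governed by ten maximal sets. Six of them have paraconsistent models with at most eight elements. The other four, $M_1$, $M_6$, $M_7$ and $M_{10}$, have an involutive negation and only infinite paraconsistent models. Theorem~\ref{thm:dm} and Proposition~\ref{prop:other} show that, over Boolean algebras with excluded middle, exactly one of the four De Morgan laws is compatible with a paraconsistent involutive negation.

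The set $Q$ remains open. All its proper subsets are paraconsistent and all its proper supersets are explosive. It is therefore either an eleventh maximal paraconsistent set or a further minimal explosive set. It is paraconsistent if and only if some Boolean algebra has an involution $*\neq{\sim}$ satisfying $x\wedge x^*=0$ and (M). One direction is Lemma~\ref{lem:star}; for the other, put $\neg x:={\sim}(({\sim}x)^*)$ and ${\circ}x:=({\sim}x)^*$.

A second question concerns $M_6$. Our models of the other nine sets are powerset algebras, and so are neighborhood models in the sense of \cite[Section~5]{CCF}. The algebra of Theorem~\ref{thm:dm} is countable and atomless, and its construction depends on having only finitely many requirements at each step. We do not know whether $M_6$ has a paraconsistent model on a powerset algebra. If it has none, then $\mathrm{RCbr}$ with propagation through conjunction is incomplete for neighborhood semantics.

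\end{document}
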